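# Polylogarithmic-Communication PIR and Private Min-hash from Full-Domain Trapdoor Permutations in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large sets of constant similarity, the min-hash estimate of the Jaccard index is differentially private without noise, provided that the hash functions are hidden from both parties. Choi et al. hide them with fully homomorphic encryption. Other sublinear-communication private approximations use single-server private information retrieval (PIR), whose known sublinear constructions rest on structured assumptions. From general trapdoor permutations, the best known PIR protocol is that of Kushilevitz and Ostrovsky (Eurocrypt 2000). Its server sends $n-O(n/\kappa)$ bits for an $n$-bit database and security parameter $\kappa$.

We show that, in the random oracle model, every trapdoor permutation whose domain is all strings of a given length yields single-server PIR with total communication $\mathrm{poly}(\kappa)\cdot\log^2 n$. Injective trapdoor functions that lengthen their input by $O(\log\kappa)$ bits also suffice. The protocol has no preprocessing, is perfectly correct, and has constantly many rounds when $n$ is polynomial in $\kappa$. It is private against a semi-honest server, and a variant with communication $\mathrm{poly}(\kappa,\log n)$ is private against a malicious one. The construction garbles the inversion algorithm, so the linear lower bounds for black-box constructions do not apply to it.

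Under the same assumptions, min-hash with hidden hash functions has a semi-honest two-party protocol whose communication is polylogarithmic in the set sizes. For semi-honest PIR from trapdoor permutations, we also show that an explicit circular-security assumption can replace the random oracle.

## 1 Introduction

**Min-hash with hidden hash functions.** Two parties holding sets $A$ and $B$ can estimate the Jaccard index $J(A,B)=|A\cap B|/|A\cup B|$ by drawing $k$ random hash functions and counting those that have the same minimum on both sets [10]. Choi, Dachman-Soled, Liang, Liu and Yerukhimovich [13] asked how much privacy this count provides by itself. They gave two answers, both in the random oracle model.

If nobody learns the hash functions, the count is differentially private (DP) for large sets of constant similarity. Their protocol for this setting evaluates the hash functions under fully homomorphic encryption (FHE). If the hash functions are public, a small generic two-party computation suffices, but the count is no longer DP. Privacy then holds only for inputs with high min-entropy.

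**Motivation.** The strong guarantee thus comes with a strong cryptographic assumption, and this is typical of private approximation. The sublinear protocols for Hamming distance [18] and Euclidean distance [26] also have to hide which parts of a long input are being sampled. They do so with single-server private information retrieval (PIR), in which a client reads one bit of a server's $n$-bit database without revealing its position.

Sublinear PIR is known from residuosity, $\Phi$-hiding, lattice and Diffie–Hellman assumptions, among others [29,11,9,16,7]. By contrast, secure computation with linear communication needs only a trapdoor permutation. Kushilevitz and Ostrovsky [30] showed that a trapdoor permutation lets a PIR server send $n-cn/\kappa$ bits for any constant $c$. To our knowledge, no protocol from general trapdoor permutations has reached even $n/2$, with or without a random oracle. Moreover, fully black-box constructions whose reduction expands the security parameter at most linearly must send $\Omega(n)$ bits [21,22]. This leads to the following question:

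> *Does secure computation with sublinear communication need algebraic structure, or are a trapdoor permutation and an ideal hash function enough?*

**PIR from trapdoor permutations.** We show that they are enough. As in [30], a trapdoor permutation acts on all of $\{0,1\}^\lambda$. More generally, we call an injective trapdoor function *dense* if its output is only $O(\log\kappa)$ bits longer than its input. We assume nothing about its security beyond one-wayness against polynomial-size circuits.

**Theorem 1 (Informal).** *In the random oracle model, every dense trapdoor function gives single-server PIR with communication $\mathrm{poly}(\kappa)\cdot\log^2 n$ and privacy against a semi-honest server.*

**Theorem 2 (Informal).** *Under the same assumptions, there is single-server PIR with communication $\mathrm{poly}(\kappa,\log n)$ and privacy against a malicious server.*

Through the table-lookup method of Naor and Nissim [32], PIR gives low-communication protocols for computations that read few cells of the parties' inputs. The min-hash count can be sampled in this way.

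**Theorem 3 (Informal).** *Under the same assumptions, min-hash with $k$ hidden hash functions on sets of at most $n$ items of $\ell$ bits has a semi-honest protocol with communication $k\ell\cdot\mathrm{poly}(\kappa,\log n)$.*

**Saving one bit many times.** Let $f$ be the client's trapdoor permutation, and let $\Delta_0,\Delta_1$ be random strings. The map $(w,v)\mapsto f(w)\oplus\Delta_v$, where $v$ is a bit, shortens its input by one bit. Given the output, the client can compute both candidates for $w$, whereas the server knows only the true one. A two-to-one map of this kind is the source of the saving in [30].

The server can apply such maps along a binary tree until the whole database is reduced to one short digest. The client cannot undo this alone, because the number of candidates doubles at every step. The server could name the right candidate each time, but the client would have to tell it which path to follow.

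**Preimages as passwords.** We let a garbled circuit walk down the tree in the client's place. The circuit holds the trapdoor and the index. At each step it computes both candidates and takes the bit $v$ as a new input. The garbled label of $v$ is locked under a password, namely the candidate that belongs to $v$. The server can therefore supply the true bit without sending anything. To supply the other bit, it would have to invert $f$.

The server does not know which path the circuit follows, so it evaluates the same garbled circuit once for each leaf, with that leaf's passwords. One evaluation returns the requested bit under a mask, and the others may return garbage. The garbled circuit looks like a uniformly random string, so the server cannot tell which evaluation was the meaningful one. The results form a database that is shorter by a factor of at least $\kappa/2$, and the parties recurse on it.

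**On the role of the random oracle.** The construction contains a key cycle. The unknown password protects a label, and the secrecy of that label protects the trapdoor, which protects the password. A random oracle lets us cut this cycle at the adversary's first query to a protected point. No circuit that we garble calls the oracle. We can also isolate a standard-model property that handles the cycle.

**Theorem 4 (Informal).** *Suppose that a trapdoor permutation has a hardcore pad that stays pseudorandom when a projection of the preimage is added to it. Then there is single-server PIR with communication $\mathrm{poly}(\kappa,\log n)$ and privacy against a semi-honest server, with no oracle.*

**Adversary model and limitations.** Theorem 2 protects the client's index against a malicious server. All other results are semi-honest. The protocols are feasibility results, and the polynomials in $\kappa$ are large. We do not obtain PIR from trapdoor permutations alone in the standard model. We also do not cover trapdoor functions with sparse images, or permutations over sparse domains.

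## 2 Related Works

**Assumptions for PIR.** Nontrivial single-server PIR implies oblivious transfer (OT) [14], so it cannot be built from a random oracle alone [25]. Database-independent correlated randomness does not change this [24]. In black-box constructions the server must perform a number of public-key operations that is nearly linear in $n$ [17]; see [23] for PIR with preprocessing. Our server evaluates the trapdoor function about once per database bit.

**Garbled walks on hash trees.** Compressing by one bit with a one-way permutation, with a fresh key at each step, is due to Naor and Yung [33]. Garbled circuits that descend a hash tree appear in laconic OT [12] and identity-based encryption [15]. Brakerski et al. [8] showed that point-and-permute garbling [2] can be made *blind*, that is, pseudorandom when the output is random.

The closest construction to ours is the polylogarithmic PIR of Boyle, Couteau and Meyer [7], which builds on laconic private set intersection [1]. It uses the computational Diffie–Hellman assumption. In this line of work, labels are passed down the tree by an algebraic encryption scheme tied to the hash function. Our contribution is to pass them down with a generic trapdoor function, by inverting inside the garbled circuit and using the candidate preimages as passwords.

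**Secret-key PIR.** Bitansky and Mazor [5] use point-and-permute garbling to obtain online communication $\tilde O(\sqrt n)$ from one-way functions. In their model, the client first encodes the entire database under a secret key. Our client has no prior access to the database.

**Key cycles.** A similar circularity arises in the garbled RAM of Lu and Ostrovsky [31], as discussed in [19]. The use of a random oracle to handle key-dependent messages goes back to [6].

## 3 Preliminaries

**Notations.** Let $\kappa\ge4$ be the security parameter, and let $\lg$ be the base-2 logarithm. In security statements, all lengths are polynomial in $\kappa$. An *efficient* adversary is a polynomial-size circuit family, and $\overset{c}{\approx}$ denotes indistinguishability by efficient adversaries. We write $U_N$ for a uniform $N$-bit string.

**The random oracle model.** All parties, adversaries and distinguishers may query a random function $H$. Its inputs are unambiguously encoded tuples, tagged by their use. Its outputs are independent uniform strings of the length that the use requires. The description of an adversary does not depend on $H$.

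**Definition 1 (Dense trapdoor function).** *A trapdoor function consists of polynomial-time algorithms for generation, evaluation and inversion, none of which calls $H$. The generator $\mathsf{Gen}(1^\kappa)$ outputs a trapdoor $\mathsf{td}$ and a function*
$$f:\{0,1\}^\lambda\to\{0,1\}^{\lambda+e},$$
*where $\lambda=\lambda(\kappa)\ge\kappa$ and $e=e(\kappa)$. We require that $\mathsf{Inv}(\mathsf{td},f(w))=w$ for all $w$. We also require that, for uniform $w$, every efficient adversary given $(f,f(w))$ finds $w$ with negligible probability. The function is* dense *if $e=O(\log\kappa)$, and it is a* trapdoor permutation *if $e=0$.*

**Definition 2 (PIR).** *In a PIR protocol, a server holds $x\in\{0,1\}^n$, a client holds $i\in[n]$, and the client outputs $x_i$. The protocol is* private against a semi-honest server *if, for all $x,i,i'$, the honest server's views for the indices $i$ and $i'$ are computationally indistinguishable. It is* private against a malicious server *if this holds for the view of every efficient server.*

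**Standard tools.** The proof of Theorem 1 uses no outside results. The other theorems use the following facts.

**Fact 1 (Codes and proofs of proximity [27,4]).** *There are a constant $\gamma>0$ and a code $E:\{0,1\}^n\to\{0,1\}^{O(n)}$ that can be encoded, and decoded from a $\gamma$ fraction of errors, in polynomial time. There is also a polynomial-time verifier that, given a circuit $\Phi$, uses $O(\log|\Phi|)$ coins to choose and read $O(1)$ positions of a string $s$ and of a proof of length $\mathrm{poly}(|\Phi|)$. It has the following properties.*

- *If $\Phi(s)=1$, it always accepts a proof that can be computed in polynomial time.*
- *If $s$ differs from every satisfying assignment of $\Phi$ in more than a $\gamma$ fraction of positions, it rejects every proof with probability at least $1/2$.*

**Fact 2 (Merkle commitments [34,3]).** *In the random oracle model, an $N$-bit string has a $\kappa$-bit commitment, and any position can be opened with $O(\kappa\log N)$ bits. A polynomial-time extractor takes a commitment and the oracle queries and answers that preceded it, and outputs an $N$-bit string. In an execution with $q$ queries in total, all later valid openings agree with this string, except with probability $O(q^22^{-\kappa})$.*

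**Fact 3 (Generic secure computation [14,20]).** *A semi-honest PIR protocol whose server sends fewer than $n$ bits gives semi-honest OT. Semi-honest OT allows any Boolean circuit to be evaluated securely on XOR-shared values, with $\mathrm{poly}(\kappa)$ communication per gate. These reductions, and the sequential composition theorem for semi-honest protocols, are black-box and hold relative to $H$.*

**Fact 4 (Blind garbling [8]).** *If one-way functions exist, a circuit $C$ can be garbled into a string $G$ and two labels for each input bit, where the label length depends only on $\kappa$. Let $\mathsf{Lab}[\sigma]$ be the labels selected by an input $\sigma$. Then $C(\sigma)$ is efficiently computable from $(G,\mathsf{Lab}[\sigma])$. An efficient simulator that knows only the size parameters of $C$ satisfies $(G,\mathsf{Lab}[\sigma])\overset{c}{\approx}\mathsf{Sim}(C(\sigma))$. On a uniform input, the output of $\mathsf{Sim}$ is indistinguishable from uniform.*

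## 4 Our Protocols

### 4.1 Guarded Circuits

We first describe circuits whose evaluator chooses some of the inputs, without interaction, by knowing the values of certain internal wires.

**Definition 3 (Guarded circuit).** *A guarded circuit $C$ is a Boolean circuit with two-input gates, a* secret input *$a$,* choice inputs *$v_1,\dots,v_T\in\{0,1\}^r$, and one output wire. For each $t\in[T]$ and $v\in\{0,1\}^r$, it specifies a list $P_{t,v}$ of $\lambda$ wires, none of which is reachable from the wires of $v_1,\dots,v_t$.*

*Given $a$ and $\mathbf v=(v_1,\dots,v_T)$, the* password *$p_{t,v}$ is the string carried by $P_{t,v}$. It is* right *if $v=v_t$, and* wrong *otherwise.*

The choices are entered in the order $v_T,\dots,v_1$. Figure 1 gives the garbling scheme. It is point-and-permute garbling with one extra kind of table entry, which we call a lock. No entry contains redundancy, so evaluation is defined on every string of the proper length.

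---

**$\mathsf{Garble}(C,a)$**

1. Sample a prefix $\nu\in\{0,1\}^\kappa$. For each wire $\omega$, sample a mask bit $\mu_\omega$ and labels $L^0_\omega,L^1_\omega$. The label $L^c_\omega$ is a uniform $\kappa$-bit key followed by the bit $c$, called its *color*. The value $b$ on $\omega$ is *encoded* by $L_\omega^{b\oplus\mu_\omega}$.
2. For each wire of the secret input, the *input entry* is the label that encodes its bit of $a$.
3. For each gate $g$ with input wires $\omega_1,\omega_2$ and output wire $\omega_3$, and for all colors $c_1,c_2$, the *gate entry* is
$$H(\nu,g,L^{c_1}_{\omega_1},L^{c_2}_{\omega_2})\oplus\big(\text{the label encoding } g(c_1\oplus\mu_{\omega_1},c_2\oplus\mu_{\omega_2})\text{ on }\omega_3\big).$$
4. For each $(t,v)$, let $\mu(P_{t,v})$ be the string of masks on $P_{t,v}$. The *lock entry* is
$$H(\nu,t,v,\mu(P_{t,v}))\oplus\big(\text{the } r \text{ labels encoding } v \text{ on the } t\text{-th choice input}\big).$$
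5. Let $M$ consist of $\nu$ and all entries in a fixed order. Output $M$ and the mask $\mu_{\rm out}$ of the output wire.

**$\mathsf{Eval}(C,M,(v_t,w_t)_{t\in[T]})$**

1. Read the labels of the secret input from $M$.
2. Whenever both input wires of a gate $g$ have labels $L,L'$, label its output wire with the XOR of $H(\nu,g,L,L')$ and the gate entry selected by the two colors.
3. For $t=T,\dots,1$: once the wires of $P_{t,v_t}$ have labels, let $c$ be their string of colors. Label the $t$-th choice input with the XOR of $H(\nu,t,v_t,c\oplus w_t)$ and the lock entry $(t,v_t)$.
4. Output the color on the output wire.

*Fig. 1: Garbling a Guarded Circuit*

---

Suppose that $w_t=p_{t,v_t}$ for all $t$. By induction along the evaluation, every wire receives the label that encodes its value. Indeed, in Step 3 the colors are then $p_{t,v_t}\oplus\mu(P_{t,v_t})$, so $c\oplus w_t=\mu(P_{t,v_t})$. Hence
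$$\mathsf{Eval}(C,M,(v_t,w_t)_{t\in[T]})=C(a,\mathbf v)\oplus\mu_{\rm out}.\tag{1}$$

### 4.2 PIR from Dense Trapdoor Functions

Fix a dense trapdoor function, and set $m=\lambda+e$ and $r=e+1$. Density gives $2^r=\mathrm{poly}(\kappa)$.

For a database of length $n>m$, let $d=\lceil\lg(n/m)\rceil$ and $T=md$. Pad the database with zeros and split it into $2^d$ blocks of $m$ bits. These are the values of the leaves of a complete binary tree. We identify an index $i$ with a pair $(\beta,j)$, where $\beta$ is a leaf and $j\in[m]$.

**The digest.** A *hash key* is $K=(f,(\Delta_{t,v})_{t\in[T],\,v\in\{0,1\}^r})$, where the *shifts* $\Delta_{t,v}\in\{0,1\}^m$ are independent and uniform. Parse a string of more than $m$ bits as $w\|v\|u$, with $|w|=\lambda$ and $|v|=r$, and define
$$\mathsf{Fold}_t(w\|v\|u)=(f(w)\oplus\Delta_{t,v})\,\|\,u.$$
The output is one bit shorter than the input.

The value of a node at height $h\in[d]$ is obtained by concatenating the values of its two children and applying $\mathsf{Fold}_t$ for $t=(h-1)m+1,\dots,hm$. It has $m$ bits. Let $\mathsf{Digest}_K(x)$ be the value of the root.

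For a leaf $\beta$ and $t\in[T]$, exactly one ancestor of $\beta$ applies $\mathsf{Fold}_t$. Let $w_t\|v_t\|u_t$ be the input of that application, and define
$$\mathsf{Path}_K(x,\beta)=(v_t,w_t)_{t\in[T]}.$$

**The walk.** The guarded circuit in Figure 2 undoes the folds on one path. We pad all descriptions to fixed lengths, so its gates and wiring depend only on $\kappa$ and $n$. Its size is $d\cdot\mathrm{poly}(\kappa)$. The wires $P_{t,v}$ depend only on $a$ and $v_{t+1},\dots,v_T$, as Definition 3 requires.

---

**Circuit $\mathsf{Walk}$**

**Secret input:** $a=(\mathsf{td},K,z,\rho,\beta,j)$, where $z\in\{0,1\}^m$ and $\rho\in\{0,1\}^\lambda$.

**Choice inputs:** $v_1,\dots,v_T$.

1. Set the state $\sigma=z$.
2. For $t=T,\dots,1$:
   - (a) Parse $\sigma=y\|u$ with $|y|=m$.
   - (b) For each $v\in\{0,1\}^r$, compute $w=\mathsf{Inv}(\mathsf{td},y\oplus\Delta_{t,v})$. Set $p_{t,v}=w$ if $f(w)=y\oplus\Delta_{t,v}$, and $p_{t,v}=\rho$ otherwise. The wires that carry $p_{t,v}$ form $P_{t,v}$.
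   - (c) Set $\sigma=p_{t,v_t}\|v_t\|u$. If $|\sigma|=2m$, keep only the half that belongs to the child in the direction of $\beta$.

**Output:** The $j$-th bit of $\sigma$.

*Fig. 2: The Guarded Circuit for One Query*

---

The protocol in Figure 3 uses this circuit to shrink the database repeatedly.

---

**Protocol $\pi_{\mathsf{PIR}}$**

**Input:** The server has $x\in\{0,1\}^n$, and the client has $i\in[n]$.

**Shrinking:** While $n>m$, write $i=(\beta,j)$ and do the following.

1. The client samples a fresh hash key $K$ with trapdoor $\mathsf{td}$, and sends $K$.
2. The server sends $z=\mathsf{Digest}_K(x)$.
3. The client samples a uniform $\rho$ and computes
$$(M,\mu_{\rm out})\leftarrow\mathsf{Garble}(\mathsf{Walk},(\mathsf{td},K,z,\rho,\beta,j)).$$
It sends $M$ and stores $\mu_{\rm out}$.
4. For every leaf $\beta'$, the server computes $x'_{\beta'}=\mathsf{Eval}(\mathsf{Walk},M,\mathsf{Path}_K(x,\beta'))$.
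5. The server replaces $x$ by $x'$, the client replaces $i$ by $\beta$, and both replace $n$ by $2^d$.

**Output:** The server sends the remaining database $x$. The client outputs the XOR of $x_i$ and all stored masks.

*Fig. 3: The PIR Protocol in the Random Oracle Model*

---

**Theorem 1.** *Assume that a dense trapdoor function exists. In the random oracle model, $\pi_{\mathsf{PIR}}$ is perfectly correct and private against a semi-honest server. It has $O(1+\log n/\log\kappa)$ rounds. Its communication and the client's running time are $\mathrm{poly}(\kappa)\cdot\log^2n$, and the server's running time is $n\cdot\mathrm{poly}(\kappa,\log n)$.*

### 4.3 Privacy against a Malicious Server

A server that chooses its database after seeing $K$ might know two passwords for the same step. We prevent this with a commitment and a succinct argument in the style of Kilian [28]. The statement being proved concerns only the digest, so it does not involve $H$.

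Let $\Phi_{K,z}$ be the circuit that accepts exactly the codewords $E(\bar x)$ with $\mathsf{Digest}_K(\bar x)=z$. Protocol $\pi^+_{\mathsf{PIR}}$ adds two actions to each iteration of $\pi_{\mathsf{PIR}}$.

- Before Step 1, the server sends a Merkle commitment to $E(x)$.
- After Step 2, the server sends a Merkle commitment to a proof of proximity for $\Phi_{K,z}$ and $E(x)$. The client sends coins for $\kappa$ independent runs of the verifier, and the server opens the positions that they read. The client aborts if an opening is invalid or a run rejects.

**Theorem 2.** *Assume that a dense trapdoor function exists. In the random oracle model, $\pi^+_{\mathsf{PIR}}$ is perfectly correct and private against a malicious server. It has $O(1+\log n/\log\kappa)$ rounds and communication $\mathrm{poly}(\kappa,\log n)$. Both parties run in time $\mathrm{poly}(\kappa,n)$.*

### 4.4 Min-Hash with Hidden Hash Functions

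The functionality $\mathcal F_{\mathsf{privH}}$ of [13] receives sets $A$ and $B$ and samples random functions $h_1,\dots,h_k$, whose outputs are long enough that collisions have negligible probability. It gives both parties the number of $j\in[k]$ with $\min h_j(A)=\min h_j(B)$, and nothing else.

**Theorem 3.** *Assume that a dense trapdoor function exists. Let $A,B\subseteq\{0,1\}^\ell$ be nonempty, with a public bound $n$ on their sizes. In the random oracle model, a polynomial-time two-party protocol realizes $\mathcal F_{\mathsf{privH}}$ with semi-honest security and communication $k\ell\cdot\mathrm{poly}(\kappa,\log n)$.*

Each party's view can be simulated from its input and the count. Hence the protocol is computationally DP, without added noise or any entropy assumption, wherever $\mathcal F_{\mathsf{privH}}$ is DP. By [13, Theorem 1], this holds with any constant $\epsilon>0$ and negligible $\delta$ when $k=k(\epsilon,\kappa)$, $|A|/k$ and $|B|/k$ are all $\Omega(\kappa)$ and $J(A,B)\in(0,1)$ is constant.

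### 4.5 PIR without the Random Oracle

A *projection* is a function in which every output bit depends on at most one input bit.

**Definition 4 (Circular pad).** *A trapdoor permutation has a* circular pad *if, for every polynomial $N$, there is a polynomial-time function $\mathsf{Pad}$ with $N$-bit output and the following property. For every sequence of projections $\varphi:\{0,1\}^\lambda\to\{0,1\}^N$, with $f$ drawn by $\mathsf{Gen}$ and $w$ uniform,*
$$\big(f,\ f(w),\ \mathsf{Pad}(f,w)\oplus\varphi(w)\big)\ \overset{c}{\approx}\ \big(f,\ f(w),\ U_N\big).$$

For constant $\varphi$, this is the usual notion of a hardcore function. For general projections it is an additional assumption, and we do not know how to derive it from one-wayness.

**Theorem 4.** *Assume that a trapdoor permutation with a circular pad exists. Then, in the standard model, there is a polynomial-time PIR protocol that is private against a semi-honest server, with $O(1+\log n/\log\kappa)$ rounds and communication $\mathrm{poly}(\kappa,\log n)$.*

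## 5 Pseudorandomness of Guarded Garbling

We show that a garbled guarded circuit looks uniform if the wrong passwords are hard to guess *without seeing the garbled circuit*. This is the step that removes the key cycle. An algorithm *finds a wrong password* if it outputs $(t,v,p_{t,v})$ for some $v\ne v_t$.

**Lemma 1.** *Let $C$ be a guarded circuit. Let $\mathsf{Samp}$ be an oracle algorithm that outputs $(a,\mathbf v,\mathsf{aux})$, and let $\mathbf w=(p_{t,v_t})_{t\in[T]}$ be the right passwords. Let $D$ be an oracle algorithm that receives $(\mathsf{aux},\mathbf v,\mathbf w,M)$, where $M$ is either produced by $\mathsf{Garble}(C,a)$ or uniform. Suppose that $\mathsf{Samp}$ and $D$ make at most $q$ queries in total.*

*Then there is an oracle algorithm $\mathsf{Guess}$, which runs $D$ and $\mathsf{Eval}$ once each, such that the distinguishing advantage of $D$ is at most*
$$2q\cdot2^{-\kappa}+q\cdot\Pr[\mathsf{Guess}(\mathsf{aux},\mathbf v,\mathbf w)\text{ finds a wrong password}].$$

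*Proof.* Use the same run of $\mathsf{Samp}$ and the same prefix $\nu$ in both experiments. Except with probability $q2^{-\kappa}$, no query of $\mathsf{Samp}$ has prefix $\nu$. Fix such a run and prefix, so that $H(\nu,\cdot)$ is a fresh random function. Let $b_\omega$ be the value of wire $\omega$ in $C(a,\mathbf v)$.

**Explaining a uniform string as a garbling.** Consider the experiment in which the entries of $M$ are uniform. Run $\mathsf{Eval}(C,M,(v_t,w_t)_t)$. This gives every wire $\omega$ a label, of some color $c_\omega$. Call that label $L_\omega^{c_\omega}$, sample a fresh key for $L_\omega^{1-c_\omega}$, and set
$$\mu_\omega=c_\omega\oplus b_\omega.$$

All random choices of $\mathsf{Garble}$ are now defined. Through Figure 1, they assign to each gate entry and lock entry an oracle *point* and a *plaintext*. Different entries have different points. Call an entry *active* if $\mathsf{Eval}$ used it, and *inactive* otherwise.

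By the choice of the masks, the label that $\mathsf{Eval}$ gives to $\omega$ encodes $b_\omega$. Hence the input entries are those that $\mathsf{Garble}$ would write, and the plaintext of each active gate or lock entry is what $\mathsf{Eval}$ obtained from it. The point of such an entry is the one that $\mathsf{Eval}$ queried. For a lock, this holds because the colors on $P_{t,v_t}$, XORed with $w_t$, equal $\mu(P_{t,v_t})$. Every active gate or lock entry therefore satisfies
$$\text{entry}=H(\text{point})\oplus\text{plaintext}.\tag{2}$$

Define $H'$ by changing $H$ at the points of the inactive entries so that (2) holds for them too. Then $M$ is exactly the output of $\mathsf{Garble}$ with these labels and masks and the oracle $H'$.

**The explanation has the real distribution.** The evaluation uses each active entry once. When it does so, that entry is uniform and independent of $H$ and of all labels obtained earlier. So the labels $L_\omega^{c_\omega}$, including their colors, are uniform, mutually independent, and independent of $H$. It follows that the keys and masks are distributed as in $\mathsf{Garble}$, independently of $H$.

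Conditioned on the keys, the masks and $H$, the inactive entries are still uniform. Thus $H'$ is obtained from $H$ by resampling its values at a set of points determined by the keys and masks. Hence $H'(\nu,\cdot)$ is a random function independent of the keys and masks. We conclude that $(M,H')$ is distributed as the garbled string and the oracle in the real experiment.

**Queries to inactive points.** The runs of $D$ on $M$ with oracles $H$ and $H'$ coincide until $D$ queries the point of an inactive entry. It remains to bound the probability of such a query when the oracle is $H$.

The point of an inactive gate entry contains the key of some label $L_\omega^{1-c_\omega}$. These keys are independent of $M$, of $H$, and of the other inputs of $D$. A query names one gate and one pair of colors, so it can match only one gate entry. The probability that some query matches an inactive gate entry is at most $q2^{-\kappa}$.

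Write $c(P_{t,v})$ for the colors on $P_{t,v}$. The point of an inactive lock entry is
$$(\nu,\ t,\ v,\ c(P_{t,v})\oplus p_{t,v})\qquad\text{with }v\ne v_t.$$
The algorithm $\mathsf{Guess}$ samples a uniform $M$, runs $\mathsf{Eval}$ to obtain all colors, and runs $D$. It picks a uniform position in $[q]$. If the query of $D$ at that position has the form $(\nu,t,v,s)$, it outputs $(t,v,s\oplus c(P_{t,v}))$. None of this requires $a$.

Whenever $D$ queries the point of an inactive lock, $\mathsf{Guess}$ finds a wrong password with probability at least $1/q$. Adding the three error terms proves the lemma. □

## 6 Privacy of $\pi_{\mathsf{PIR}}$: Proof of Theorem 1

### 6.1 Correctness and Cost

**Lemma 2.** *Let $z=\mathsf{Digest}_K(x)$ and $(v_t,w_t)_t=\mathsf{Path}_K(x,\beta)$, and put $y_t=f(w_t)\oplus\Delta_{t,v_t}$. On the secret input $(\mathsf{td},K,z,\rho,\beta,j)$ and the choices $(v_t)_t$, the circuit $\mathsf{Walk}$ has the following properties.*

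1. *The password $p_{t,v}$ is the preimage of $y_t\oplus\Delta_{t,v}$ under $f$ if there is one, and it is $\rho$ otherwise.*
2. *The right passwords are $p_{t,v_t}=w_t$.*
3. *The output is $x_{(\beta,j)}$.*

*Proof.* We claim that the state at the start of step $t$ is $y_t\|u_t$, the output of $\mathsf{Fold}_t$ on the path of $\beta$. This holds for $t=T$, where the state is $z$.

Suppose that it holds for $t$. Step (b) then gives Property 1 for this $t$, and the injectivity of $f$ gives Property 2. Step (c) therefore produces $w_t\|v_t\|u_t$, the input of $\mathsf{Fold}_t$. If this string has fewer than $2m$ bits, it is the output of $\mathsf{Fold}_{t-1}$ at the same node. Otherwise it is the concatenation of the two children's values, and the circuit keeps the one on the path. That value is the output of $\mathsf{Fold}_{t-1}$ if $t>1$, and the block at $\beta$ if $t=1$. This proves the claim and Property 3. □

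By Lemma 2 and (1), each iteration produces a database with $x'_\beta=x_i\oplus\mu_{\rm out}$. The client removes all masks at the end, so its output is always correct.

An iteration replaces $n$ by $2^d<2n/m\le2n/\kappa$. So there are at most $\lceil\lg n/\lg(\kappa/2)\rceil$ iterations, of three messages each. In an iteration, the messages and the client's work are bounded by $d\cdot\mathrm{poly}(\kappa)$. The server computes fewer than $m2^d$ folds and runs $\mathsf{Eval}$ $2^d$ times. The final message has at most $m$ bits. This gives the stated costs.

### 6.2 Wrong Passwords Are Hard to Find

**Lemma 3.** *Let an efficient oracle algorithm $\mathcal B$ choose $x\in\{0,1\}^n$ and an index $(\beta,j)$, and then receive a random hash key $K$. Define the passwords as in Lemma 2, with an independent uniform $\rho$. Then $\mathcal B$ finds a wrong password with probability at most*
$$2T\varepsilon+2^{-\lambda},$$
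*where $\varepsilon$ is the success probability of an efficient inverter for the trapdoor function.*

*Proof.* Let $S$ be the event that $\mathcal B$ outputs $(t,v,w)$ with $v\ne v_t$ and $f(w)=y_t\oplus\Delta_{t,v}$. If $\mathcal B$ finds a wrong password and $S$ does not occur, then $\mathcal B$ has output $\rho$. This has probability at most $2^{-\lambda}$, because $\rho$ is independent of its view.

To bound $\Pr[S]$, consider the following inverter on input $(f,y^*)$. It simulates $H$ by lazy sampling.

1. Run $\mathcal B$ to obtain $x$ and $(\beta,j)$. Choose $(t,v)\in[T]\times\{0,1\}^r$ uniformly.
2. Sample all shifts except $\Delta_{t,v}$, and compute $(v_t,w_t)$. This pair depends only on $x$, $\beta$, $f$ and the shifts of the steps before $t$. If $v_t=v$, give up.
3. Compute $y_t$ and set $\Delta_{t,v}=y_t\oplus y^*$.
4. Give the resulting key to $\mathcal B$, and output the last component of its answer.

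Suppose first that $y^*$ is uniform in $\{0,1\}^m$. Then $\Delta_{t,v}$ is uniform and independent of the other shifts, so the simulation is exact whenever $v\ne v_t$. The inverter finds a preimage of $y^*$ if $S$ occurs with the pair $(t,v)$ that it chose. This has probability $\Pr[S]/(T2^r)$.

The inverter can succeed only if $y^*$ lies in the image of $f$, which has density exactly $2^{-e}$ for every $f$. Conditioned on this event, $y^*$ is the image of a uniform input. Therefore
$$\varepsilon\ \ge\ 2^e\cdot\frac{\Pr[S]}{T2^r}\ =\ \frac{\Pr[S]}{2T}.\qquad\square$$

### 6.3 The Client's Messages Are Pseudorandom

**The query game.** An adversary with access to $H$ chooses a database $x$ of length $n>m$ and an index $i$. It then receives a random hash key $K$ and a string $M$. In the *real* game, $M$ is computed as in Step 3 of $\pi_{\mathsf{PIR}}$, with $z=\mathsf{Digest}_K(x)$. In the *ideal* game, $M$ is uniform. The adversary outputs a bit.

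**Lemma 4.** *An efficient adversary that makes $q$ oracle queries distinguishes the two games with advantage at most $q(2T\varepsilon+3\cdot2^{-\kappa})$, where $\varepsilon$ is the success probability of an efficient inverter. In particular, the advantage is negligible.*

*Proof.* Apply Lemma 1 with $C=\mathsf{Walk}$. The algorithm $\mathsf{Samp}$ runs the adversary until it chooses $x$ and $i=(\beta,j)$, and then samples $K$, $\mathsf{td}$ and $\rho$. It outputs the secret input of Step 3 and the choices in $\mathsf{Path}_K(x,\beta)$. The string $\mathsf{aux}$ consists of $K$ and the adversary's state. The algorithm $D$ is the rest of the adversary.

By Lemma 2, the choices and the right passwords together form $\mathsf{Path}_K(x,\beta)$. So the whole input of $\mathsf{Guess}$ can be computed from $x$, $i$, $K$ and the adversary's state. The first phase of the adversary, followed by $\mathsf{Guess}$, is thus an algorithm $\mathcal B$ as in Lemma 3. The advantage is at most $2q2^{-\kappa}+q(2T\varepsilon+2^{-\lambda})$, and $\lambda\ge\kappa$. □

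**Combining the iterations.** Let $R$ be the number of iterations. In hybrid $\tau\in\{0,\dots,R\}$, the client is honest in the first $\tau$ iterations. In each later iteration, it sends an honest key and a uniform string $M$. Hybrid $R$ is the real protocol, and the server's view in hybrid $0$ does not depend on $i$.

A distinguisher for hybrids $\tau-1$ and $\tau$ gives an adversary in the query game. This adversary runs both parties for $\tau-1$ iterations and submits the current database and index. It uses the returned $K$ and $M$ in iteration $\tau$. It can complete the server's view by itself, since the later iterations use neither the trapdoor nor the mask of iteration $\tau$.

By Lemma 4, consecutive hybrids are indistinguishable. This proves Theorem 1. □

## 7 Privacy of $\pi^+_{\mathsf{PIR}}$: Proof of Theorem 2

**Correctness and cost.** An honest server always passes the check. The circuit $\Phi_{K,z}$ decodes its input, verifies that re-encoding gives the input back, and computes the digest. It has size $\mathrm{poly}(\kappa,n)$. By Facts 1 and 2, the check adds constantly many messages and $\mathrm{poly}(\kappa,\log n)$ bits to each iteration.

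**The digest belongs to a database fixed before the key.** Fix an efficient server and an iteration. When the server sends its first commitment, apply the extractor of Fact 2 to obtain a string $\tilde s$. Let $\tilde x$ be the decoding of $\tilde s$, or the all-zero string if decoding fails. The string $\tilde x$ is computed efficiently, before $K$ is sampled.

Let $\mathsf{Bad}$ be the event that the check passes and $z\ne\mathsf{Digest}_K(\tilde x)$. Suppose that $z\ne\mathsf{Digest}_K(\tilde x)$. If $\tilde s$ were within relative distance $\gamma$ of a satisfying assignment $E(\bar x)$ of $\Phi_{K,z}$, decoding would give $\tilde x=\bar x$, and hence $\mathsf{Digest}_K(\tilde x)=z$. So $\tilde s$ is at relative distance more than $\gamma$ from all satisfying assignments.

Extract a proof string from the second commitment. Both extracted strings are fixed before the verifier's coins are chosen, so all $\kappa$ runs accept them with probability at most $2^{-\kappa}$. Except with negligible probability, the valid openings agree with these strings. Hence $\Pr[\mathsf{Bad}]$ is negligible.

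**The hybrids.** Use the hybrids of Section 6.3, with the check performed in every iteration. The check does not involve the index, so hybrid $0$ is again independent of $i$.

To compare hybrids $\tau-1$ and $\tau$, an adversary in the query game runs the server and the honest client for $\tau-1$ iterations, recording their oracle queries. If the client has already aborted, the two hybrids coincide. Otherwise the adversary extracts $\tilde x$ in iteration $\tau$ and submits it with the client's current index. It forwards $K$, performs the check, and forwards $M$ if the check passes. In later iterations it uses uniform strings.

Until $M$ is delivered, this execution is distributed as in either hybrid. Unless $\mathsf{Bad}$ occurs, any delivered $M$ was generated for the digest that the server actually sent. So, up to statistical distance $\Pr[\mathsf{Bad}]$, the real game produces hybrid $\tau$. The ideal game produces hybrid $\tau-1$. Lemma 4 completes the proof. □

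## 8 Realizing $\mathcal F_{\mathsf{privH}}$: Proof of Theorem 3

We use the following form of the compiler of Naor and Nissim [32].

**Lemma 5.** *Assume that a dense trapdoor function exists. Let each party hold an array of $n$ cells of $\ell$ bits. Consider a randomized Boolean circuit of size $S$ that takes an input from each party and has $Q$ lookup gates. Each lookup gate returns the cell at a computed address in a specified party's array. In the random oracle model, the output of the circuit can be computed in polynomial time with semi-honest security and communication $(S+Q\ell)\cdot\mathrm{poly}(\kappa,\log n)$.*

*Proof.* Pad $n$ to a power of two. Theorem 1 and Fact 3 let the parties evaluate the ordinary gates on XOR shares. Each random bit is the XOR of one bit from each party. Since one-way functions exist, there is a pseudorandom function $F$ with $\ell$-bit output and oracle-free circuits of size $\ell\cdot\mathrm{poly}(\kappa,\log n)$ [20].

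Consider a lookup in an array $X$ at the address $\alpha_1\oplus\alpha_2$, where the owner of $X$ holds $\alpha_1$. The owner samples a fresh key $s$ and forms the array
$$X'[\alpha]=X[\alpha\oplus\alpha_1]\oplus F_s(\alpha).$$
The other party retrieves $X'[\alpha_2]$ with $\ell$ runs of $\pi_{\mathsf{PIR}}$. The parties then use Fact 3 to compute fresh shares of
$$X'[\alpha_2]\oplus F_s(\alpha_2)=X[\alpha_1\oplus\alpha_2].$$

Replace this last computation by an ideal call. Each party's output share is then uniform and independent of the rest of its view. By Theorem 1, the owner's view can be simulated by running PIR with a fixed index. The other party's view depends on $s$ only through $X'$, so it can be simulated with a uniform array in place of $X'$. In both cases, the remaining share is determined by the inputs and the simulated share. Thus the lookup is secure, and sequential composition gives the lemma. □

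**Sampling the count.** In the absence of collisions, a random function takes its minimum over $A\cup B$ at a uniform element. The minima over $A$ and $B$ agree exactly when this element lies in $A\cap B$. So the output of $\mathcal F_{\mathsf{privH}}$ is within negligible distance of a binomial variable with $k$ trials and success probability $J(A,B)$.

Each party sorts its set and pads it to $n$ cells. The true sizes are private inputs of the circuit. One *attempt* proceeds as follows.

1. Choose a uniform position among the $|A|+|B|$ items of the two lists. Fetch its item with one lookup in each array, one of which is a dummy.
2. Test whether the item lies in $A$ and whether it lies in $B$. Use binary searches padded to a fixed number $O(\log n)$ of lookups.
3. If the position is in the second list and the item lies in $A$, declare the attempt void. Otherwise return $1$ if the item lies in both sets, and $0$ if it does not.

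Each element of $A\cup B$ has exactly one position that is not void. So an attempt is void with probability at most $1/2$. Conditioned on not being void, it returns $1$ with probability $J(A,B)$.

For each of the $k$ trials, the circuit makes $\kappa$ attempts and takes the first that is not void, or $0$ if all are void. It outputs the sum over the trials. A position can be sampled within distance $2^{-\kappa}$ of uniform by reducing a random integer of $\kappa+\lceil\lg n\rceil+1$ bits modulo $|A|+|B|$. The output is therefore within distance $k(\kappa+1)2^{-\kappa}$ of the binomial distribution.

The circuit has $O(k\kappa\log n)$ lookups and size $k\ell\cdot\mathrm{poly}(\kappa,\log n)$. Lemma 5 now gives Theorem 3. □

## 9 PIR from a Circular Pad: Proof of Theorem 4

**The construction.** Here $e=0$ and $r=1$. We make two changes to $\pi_{\mathsf{PIR}}$. First, $\mathsf{Fold}_t$ uses its own independently generated permutation $f_t$. Second, we split $\mathsf{Walk}$ into circuits $C_0,\dots,C_T$ and garble them separately with Fact 4, following the chaining method of [12,15,8]. Write $G_t$ and $\mathsf{Lab}_t$ for the garbling and the labels of $C_t$.

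The circuit $C_0$ takes a block $\sigma$ and outputs its $j$-th bit XORed with a uniform mask $\mu_{\rm out}$.

For $t\ge1$, the circuit $C_t$ takes a state $y\|u$. For each $v\in\{0,1\}$, it computes $p_v=f_t^{-1}(y\oplus\Delta_{t,v})$ and the state $\sigma^{(v)}$ that Step (c) of Figure 2 would produce under the choice $v$. It outputs the two strings
$$c_{t,v}=\mathsf{Pad}(f_t,p_v)\oplus\mathsf{Lab}_{t-1}[\sigma^{(v)}],\qquad v\in\{0,1\},$$
where the pad is truncated to the required length. The only trapdoor in $C_t$ is that of $f_t$. The label length does not depend on the circuit size, so every $C_t$ has size $\mathrm{poly}(\kappa)$.

The client sends $M=(G_0,\dots,G_T,\mathsf{Lab}_T[z])$. For a leaf with path $(v_t,w_t)_t$, the server evaluates $G_T,\dots,G_0$ in turn. It uses $c_{t,v_t}\oplus\mathsf{Pad}(f_t,w_t)$ as the labels for $G_{t-1}$, and it records $0$ if an evaluation is undefined. The induction in Lemma 2 shows that the leaf $\beta$ yields $x_i\oplus\mu_{\rm out}$. Correctness and the costs follow as in Section 6.1.

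**Removing the wrong branches.** Fix $x$ and $i$. We show that $M$ is indistinguishable from uniform given the hash key. Let $(v_t,w_t)_t$ be the path of $\beta$, and let $L_t$ be the labels of the true input of $C_t$ on this path. For $t=T,\dots,1$, make two changes.

1. *Replace $(G_t,L_t)$ by $\mathsf{Sim}(c_{t,0},c_{t,1})$.* After the changes for larger indices, the randomness of the $t$-th garbling affects the view only through $(G_t,L_t)$. So Fact 4 applies.

2. *Replace $c_{t,\bar v}$ by a uniform string, where $\bar v=1-v_t$.* Fix the keys of the steps before $t$ and the randomness of the garblings before $t$. This fixes $w_t$, $v_t$ and $u_t$. The map $\varphi:p_{\bar v}\mapsto\mathsf{Lab}_{t-1}[\sigma^{(\bar v)}]$ is then a fixed projection.

   Given a challenge $(f,y^*,c^*)$ for $\varphi$ as in Definition 4, set $f_t=f$, sample $\Delta_{t,v_t}$, and put
$$\Delta_{t,\bar v}=f(w_t)\oplus\Delta_{t,v_t}\oplus y^*,\qquad c_{t,\bar v}=c^*.$$
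   This shift is uniform, and $p_{\bar v}$ is the preimage of $y^*$. The rest of the view can be generated without the trapdoor of $f_t$, because $c_{t,v_t}=\mathsf{Pad}(f_t,w_t)\oplus L_{t-1}$ and $G_t,\dots,G_T$ are simulated. The two challenge distributions give the views before and after this change.

Finally, replace $(G_0,L_0)$ by $\mathsf{Sim}(x_i\oplus\mu_{\rm out})$.

**The simulated message is pseudorandom.** The bit $x_i\oplus\mu_{\rm out}$ is uniform and is used nowhere else. By Fact 4, we may replace $(G_0,L_0)$ by a uniform string.

Suppose that $(G_0,\dots,G_{t-1},L_{t-1})$ is uniform and independent of the hash key. The string $L_{t-1}$ is used only in $c_{t,v_t}$. So $(c_{t,0},c_{t,1})$ is uniform and independent of the key and of $G_0,\dots,G_{t-1}$. We may therefore replace $(G_t,L_t)$ by a uniform string as well.

When $t=T$, the whole message $M$ is uniform. The hybrid argument over iterations in Section 6.3 now proves privacy. □
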